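# Flocking with Local Interaction and Large Population: Velocity Bounds Quadratic in the Interaction Radius

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how large the initial velocities may be in a discrete-time flocking model. The $n$ agents start independently and uniformly in $[0,1]^d$, $d\ge2$, and interact through a non-increasing weight $f_n$ of range $r_n\to0$. We assume that $f_n$ stays comparable to $f_n(0)$ slightly beyond the connectivity radius, and that the initial weighted degrees are below one with a margin. Put $\kappa_n=nr_n^df_n(0)$. For regular weights, such as those with a fixed continuous piecewise $C^2$ profile, we prove that with high probability all initial velocities of size at most $c\kappa_nr_n^2$ lead to flocking. The previous bound, due to Chen and Liu, has order $\kappa_n^2r_n^3/\log n$. Without regularity our bound still holds if $nr_n^d\ge\log^2n$, and otherwise loses at most a factor $\sqrt{\log n}$. We show that $\kappa_nr_n^2$ is the exact order of the critical velocity for regular weights with $\kappa_n\le cr_n$, and for regular Lipschitz weights in continuous time. In the other cases the upper bound is proved only for trajectories whose degrees remain controlled.

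**Keywords** Critical velocity, Cucker–Smale model, flocking, large-scale regularity, random geometric graph.

## 1 Introduction

Large groups of animals can agree on a common velocity although each member reacts only to a few others. Two standard descriptions of this phenomenon are the Vicsek model [1], analysed in [2] and many later papers, and the Cucker–Smale model [3]. In the latter all pairs of agents interact, and flocking follows from conditions on the initial state alone.

When the interaction has finite range, one must also show that the neighbor graph survives the motion. Martin, et al. [4] gave conditions based on the robustness of the initial graph. Morales, Peszek and Tadmor [5] proved flocking in continuous time for chain connected configurations with sufficiently strong coupling. The closest work is that of Chen and Liu [6], who considered uniformly distributed initial positions. In the notation of the abstract, they proved flocking for all initial velocities up to order $\kappa_n^2r_n^3/\log n$, and gave a necessary condition of order $\kappa_nr_n$. They left open the critical velocity between these bounds, as well as the continuous-time model. For comparison, the threshold in [5, Remark 1.2], with cluster masses of order $r_n^d$, corresponds to velocities of order $\kappa_nr_n^{2d+2}$.

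This paper raises the sufficient bound to order $\kappa_nr_n^2$ for regular weights, with no logarithmic loss and down to the connectivity threshold. We keep the degree condition of [6], and assume in addition that $r_n\to0$ and that the weight is not negligible just beyond the connectivity radius. For regular weights we prove a matching upper bound when $\kappa_n\le cr_n$, and also in continuous time if the weights are Lipschitz.

At velocities of order $\kappa_nr_n^2$ the agents travel distances of order one, far more than $r_n$. So the method of [6], which keeps all relative displacements below a multiple of $r_n$, cannot be used. We show instead that the group deforms almost affinely on each small scale. There are about $\log n$ scales, and near the connectivity threshold the random error on each has order $(\log n)^{-1/2}$, which is too large to sum. The main point is that only the square of this error accumulates, even though the weights depend on the trajectory.

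Comparison with a constant-coefficient equation on every scale goes back to Avellaneda and Lin [7]; see [8, 9] for random and parabolic versions, and [10, 11] for Lipschitz estimates on fixed random geometric graphs. Our use of mollification and absorption follows Trudinger's approach to Schauder estimates [12]. The Brunn–Minkowski argument for small components comes from the connectivity theory in [13]. The necessary conditions adapt the dispersion functional $|x-tv|^2$ of kinetic theory [14, 15].

Section 2 describes the model and Section 3 states the results. Section 4 collects estimates for the initial configuration. The main proofs are in Section 5, followed by remarks in Section 6. The lemmas are proved in the Appendix.

## 2 Problem Statement

### 2.1 The Flocking Model

Agent $i\in\{1,\dots,n\}$ has position $X_i(t)$ and velocity $V_i(t)$ in $\mathbb R^d$, $d\ge2$. As in [6],
$$
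\begin{cases}X_i(t+1)=X_i(t)+V_i(t),\\[1mm] V_i(t+1)=V_i(t)+\sum_{j}f_n(|X_i(t)-X_j(t)|)\,(V_j(t)-V_i(t)).\end{cases}\tag{1}
$$
The weight $f_n$ is non-increasing, positive on $[0,r_n)$ and zero on $[r_n,\infty)$. We write the second equation as $V(t+1)=V(t)-L(t)V(t)$. The diagonal entries $d_i(t)$ of the Laplacian $L(t)$ are the weighted degrees, and $d_{\max}(t)$ is their maximum. The mean velocity $V_0=\frac1n\sum_iV_i(t)$ is conserved.

A trajectory *flocks* if $\max_{i,j}|V_i(t)-V_j(t)|\to0$. The system reaches *$v$-flocking* if every trajectory with $\max_i|V_i(0)|\le v$ flocks. The *critical velocity* $v_c$ is the supremum of such $v$. It depends on the initial positions.

### 2.2 Initial Positions and Regular Weights

Let $x_i=X_i(0)$ and $\Omega=[0,1]^d$. For independent uniform points in $\Omega$, the connectivity radius is
$$R_c=\Big(\frac{2^{d-1}\log n}{d\pi_dn}\Big)^{1/d},$$
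where $\pi_d$ is the volume of the unit ball. We abbreviate
$$r=r_n,\qquad N=nr^d,\qquad \kappa=Nf_n(0),\qquad \varphi(x)=f_n(rx)/f_n(0).$$

**Definition 2.1** The weights are *regular* if
$$\varphi(x)=\int_{(0,1]}(1-x/s)_+\,\nu_n(ds)\tag{2}$$
for signed measures $\nu_n$ whose total variations are bounded by a constant $\Lambda$.

One takes $\nu_n(ds)=s\,\varphi''(ds)$. Thus every fixed profile that is continuous on $[0,\infty)$ and piecewise $C^2$ is regular. So are all continuous convex profiles, and $(1-x^p)_+$ for fixed $p>0$. The indicator of $[0,1)$ is not regular.

### 2.3 Notation

The positive constants $c,C$ may change from line to line. They depend only on $d$, on the constant $\varepsilon$ below, and on $\Lambda$ in the regular case. Further dependence is shown by subscripts. "W.h.p." means with probability tending to one. We put $\langle g,g'\rangle=\frac1n\sum_ig_ig_i'$ and $\|g\|^2=\langle g,g\rangle$. The oscillation, written osc, is the diameter of a set of values.

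## 3 Main Results

Unless stated otherwise, the following are assumed for some constant $\varepsilon\in(0,\frac12)$.

**A1)** The points $x_i$ are independent and uniform in $\Omega$.

**A2)** $r_n\to0$, and $f_n(R_c+\varepsilon r_n)\ge\varepsilon f_n(0)$ for large $n$.

**A3)** W.h.p. $\max_i\sum_{j\ne i}f_n\big((|x_i-x_j|-\varepsilon r_n)_+\big)\le1-\varepsilon$.

For a fixed profile and $r_n\to0$, A2 holds for some $\varepsilon$ exactly when $\liminf r_n/R_c>1$. For profiles that vary with $n$ it is an additional restriction compared with [6]. After decreasing $\varepsilon$, A3 follows from the hypothesis $\overline k_{n,\delta}\le1-\varepsilon$ of [6, Theorem 3.1], by [6, Lemma 5.2]. It also holds whenever $\kappa\le c$.

### 3.1 Sufficient Conditions for Flocking

Set
$$\lambda=\begin{cases}1,&\text{if the weights are regular},\\ \min\{1,\sqrt N/\log(1/r)\},&\text{otherwise}.\end{cases}$$

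**Theorem 3.1** *W.h.p. the following holds simultaneously for all initial velocities. If*
$$v:=\max_i|V_i(0)-V_0|\le c\,\lambda\,\kappa r^2,\tag{3}$$
*then the trajectory flocks. Moreover, for all $t,i,j$,*
$$|V_i(t)-V_0|\le Cv\,e^{-c\kappa r^2t},\qquad d_{\max}(t)\le\min\{1-\varepsilon,C\kappa\},$$
$$|X_i(t)-X_j(t)-x_i+x_j|\le \frac{Cv}{\kappa r^2}\,(|x_i-x_j|+r).$$

The proof is in Subsection 5.2.

**Remark 3.2** We always have $\lambda\ge c/\sqrt{\log(1/r)}\ge c/\sqrt{\log n}$, and $\lambda=1$ if $N\ge\log^2n$. The hypothesis of [6, Theorem 3.1] forces $v=O(\kappa^2r^3)$. Hence under A2 and for large $n$, every initial state covered there is covered by Theorem 3.1. When $\lambda=1$, the guaranteed range of $v$-flocking grows by a factor of order at least $(\log n)/(\kappa r)$.

**Example 3.3** Take $r=n^{-1/d}\log^kn$ with $k>1/d$, $\varphi(x)=(1-x^p)_+$ and $\kappa=1/\pi_d$, as in [6, Example 3.6]. The velocity bound obtained there has order $n^{-3/d}\log^{3k-1}n$. Theorem 3.1 gives order $n^{-2/d}\log^{2k}n$. The theorem also shows that, under A1–A3, the order $r^3/\log n$ suggested by the simulations in [6] is not the asymptotic threshold.

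### 3.2 Necessary Conditions for Flocking

Let $x_{i1}$ be the first coordinate of $x_i$, and consider the expanding initial velocities
$$V_i(0)=K\kappa r^2\Big(x_{i1}-\frac1n\sum_jx_{j1}\Big)e_1.\tag{4}$$

**Theorem 3.4**

(i) *For every $\Gamma\ge1$ there is a constant $K$ such that w.h.p. the trajectory starting from (4) either does not flock or has $d_{\max}(t)>\min\{1-\varepsilon,\Gamma\kappa\}$ for some $t$.*

(ii) *If the weights are regular and $\kappa\le cr$, there is a constant $K$ such that w.h.p. this trajectory does not flock.*

By (i), no sufficient condition for $v$-flocking that keeps the degrees controlled, as Theorem 3.1 and the theorem of [6] do, can go beyond order $\kappa r^2$. Part (ii) includes the usual Cucker–Smale normalization $f_n(0)=O(1/n)$.

**Corollary 3.5** *Assume A1 and A2, and let the weights be regular. Then w.h.p.*
$$c\,n r_n^{d+2}f_n(0)\le v_c\le C\,n r_n^{d+2}f_n(0)$$
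*in each of the following cases:*

(i) *for system (1), if $\kappa\le cr$;*

(ii) *for the system $\dot X_i=V_i$, $\dot V_i=\sum_jf_n(|X_i-X_j|)(V_j-V_i)$, if each $f_n$ is Lipschitz, with no restriction on $\kappa$.*

Both results are proved in Subsection 5.3.

## 4 Estimates for the Initial Configuration

The lemmas of this section use only A1 and A2. Note that A2 gives $r>R_c$, so $N\ge c\log n$.

Divide $\Omega$ into congruent cubes, called *cells*, of side $h\in[K_1r,2K_1r]$, where $K_1\ge3$ is a large constant. For a cell $Q$, let $Q^+$ be the union of the cells touching $Q$, including $Q$. Let $Q^{++}$ be the union of the cells touching $Q^+$. A *box* is a product of intervals that is a union of cells.

We regard a vector $(g_i)$ as a function on the points $x_i$, and take its maxima and oscillations over these points. It defines four functions on $\Omega$ that are constant on cells. Their values on $Q$ are the mean $\bar g$ of $g$ over the agents in $Q$, and
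$$g^*=\max_Q|g|,\qquad Dg=\frac1r\operatorname*{osc}_{Q^+}g,\qquad \Pi g=\Big(\frac1N\sum_{x_j\in Q^{++}}|g_j-\bar g(Q)|^2\Big)^{1/2}.$$

**Lemma 4.1** *Let $r_0=R_c+\varepsilon r/2$. W.h.p. every cell contains between $nh^d/2$ and $2nh^d$ agents, and for all $g$,*
$$\int_\Omega(\Pi g)^2\le\frac C{nN}\sum_{|x_i-x_j|\le r_0}(g_i-g_j)^2.$$

Taking $g$ to be the indicator of one agent shows that every agent has at least $cN$ others within distance $r_0$. Hence A3 implies $\kappa\le C$.

Let $\mu=\frac1n\sum_i\delta_{x_i}$. In integrals over $x$ and $y$ we always write $z=(x-y)/r$. Let $\mathcal S$ be the class of sets defined by Boolean combinations of at most ten polynomial inequalities of degree at most ten. Define
$$\xi(Q)=r^{-d}\sup_{S\in\mathcal S}\big|\mu(S\cap Q)-|S\cap Q|\big|,\qquad \beta(Q)=\sum_{Q'\subset Q^+}\xi(Q')+\mathbf 1\{Q\text{ touches }\partial\Omega\}.$$
We view these too as functions that are constant on cells.

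Call a kernel $k(z)$ *tame* if it vanishes for $|z|>2$ and is a mixture, of total variation at most $C$, of functions bounded by $C$ whose superlevel sets lie in $\mathcal S$. Integration over the levels gives, for every $x$ and $Q$,
$$r^{-d}\Big|\int_Qk(z)\,d\mu(y)-\int_Qk(z)\,dy\Big|\le C\xi(Q).\tag{5}$$

Set $\varphi=1$ on $(-\infty,0)$. For a matrix $F$ with $|F-I|\le\frac14$ and for $\varsigma\ge0$, put
$$\varphi^F(z)=\varphi(|Fz|),\qquad S^F_\varsigma(z)=\mathbf 1_{|z|\le2}\big[\varphi(|Fz|-\varsigma)-\varphi(|Fz|+\varsigma)\big].$$
Since $\varphi$ is a mixture of indicators of intervals, the kernels $\varphi^F(z)z_k$ and $S^F_\varsigma$ are tame, and $\int S^F_\varsigma dz\le C\varsigma$. Therefore
$$r^{-d}\int S^F_\varsigma(z)\,d\mu(y)\le C(\varsigma+\beta(x)).\tag{6}$$
Finally, let $a=\frac1{2d}\int\varphi(|z|)|z|^2dz\in[c,C]$ and
$$A(F)=\frac1{2a}\int\varphi^F(z)zz^{\rm T}dz=|\det F|^{-1}(F^{\rm T}F)^{-1}.$$
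This matrix is a smooth function of $F$, and $A(I)=I$.

**Lemma 4.2** *W.h.p. the following hold for all boxes $B$ and all $F$ with $|F-I|\le\frac14$.*

(i) $\int_B\xi^2\le C(|B|/N+r^d)$.

(ii) *If the sides of $B$ are at most $s$, then*
$$\Big|r^{-d}\iint\mathbf 1_B(x)\varphi^F(z)zz^{\rm T}d\mu\, d\mu-2a|B|A(F)\Big|\le Crs^{d-1}.$$

(iii) *For every $\varsigma:\Omega\to[0,1]$ that is constant on cells,*
$$r^{-d}\iint\mathbf 1_B(x)S^F_{\varsigma(x)}(z)\,d\mu\, d\mu\le C\Big(\int_B\varsigma+\frac{|B|}N+r^d\Big).$$

The next lemma replaces integration by parts. The outer normal of $\Omega$ is denoted by $\mathbf n$.

**Lemma 4.3** *On the event of Lemma 4.1, let $k$ be odd and tame, and let $\phi$ be Lipschitz on $\Omega$. Then for every $g$,*
$$
\begin{aligned}r^{-d-1}\iint k(z)\phi(x)(g(x)-g(y))\,d\mu\, d\mu={}&\Big(\int zk(z)\,dz\Big)\cdot\Big(\int_{\partial\Omega}\phi\bar g\,\mathbf n-\int_\Omega\bar g\nabla\phi\Big)\\&+O\Big(\int(\|\phi\|_\infty\beta+r\|\nabla\phi\|_\infty)Dg\Big).\end{aligned}
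$$
*The last integral is over the union of those $Q^+$ for which $Q$ meets the support of $\phi$.*

## 5 Proofs of Main Results

From now on $n$ is large, and the initial positions satisfy the inequality in A3 and the conclusions of Lemmas 4.1 and 4.2. The proof of Theorem 3.1 uses no further randomness.

### 5.1 Key Lemmas

Subtracting $V_0$, we may assume that the mean velocity is zero, and that $v>0$. Put $\sigma=a\kappa r^2$ and index the trajectory by $\tau=\sigma t$, so that one step lasts $\sigma$. Let $u_i(\tau)=X_i(\tau)-x_i$.

For $x\in\Omega$, let $B_\rho(x)$ be the union of the cells meeting $x+[-\rho,\rho]^d$, and let
$$Z_\rho(x,\tau)=B_\rho(x)\times\big([\tau-\rho^2,\tau]\cap\sigma\mathbb Z_{\ge0}\big).$$
Centers are omitted when they are fixed. We write $\|\cdot\|_B$ and $\|\cdot\|_Z$ for root mean squares over these sets.

Fix $\rho_0=K_0h$, with a constant $K_0\ge100$ so large that $\sigma\le\rho_0^2/100$ and
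$$|\nabla\ell|\le C\rho^{-1}\operatorname*{osc}_{x_i\in B_\rho}\ell(x_i)\tag{7}$$
for all affine $\ell$ and all $\rho\in[\rho_0,1]$. A *cylinder* is a set $Z_\rho(x,\tau)$ with $\rho$ in this range. Define
$$\gamma(\rho)=N^{-1/2}+(r/\rho)^{1/2},\qquad \omega(\rho)=\frac1{\log(1/r)}+\rho^{1/2}+(r/\rho)^{1/2},\qquad\omega_1=\omega+N^{-1/2}.$$
By Lemma 4.2(i) and $N\ge c\log(1/r)$,
$$\|\beta\|_{B_\rho}\le C\gamma,\qquad\gamma\le\omega_1,\qquad\omega_1^2\le C\omega,\qquad\sum_{\rho_0\le2^{-k}\le1}\omega(2^{-k})\le C.\tag{8}$$
The corresponding sum of $\omega_1$ need not be bounded.

We shall prove the following statement by induction on $T$, for a small constant $\delta$.

**Hypothesis $\mathcal H(T)$.** We have $Du(\tau)\le\delta$ for $\tau\le T$. For each cylinder $Z=Z_\rho(x,\tau_0)$ with $\tau_0\le T$ there is a matrix $F_Z$, with $|F_Z-I|\le\delta$, such that $\chi_i(\tau)=X_i(\tau)-F_Zx_i$ satisfies, at every time of $Z$,
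$$\operatorname*{osc}_{B_\rho}\chi\le\delta\rho\,\omega(\rho),\qquad\|D\chi\|_{B_\rho}\le\delta\lambda\,\omega_1(\rho).\tag{9}$$

In the rest of this subsection $\mathcal H(T)$ is assumed, all times are at most $T$, and $V$ denotes one scalar component of the velocity. No constant depends on $T$.

Let $w(x_i,x_j)=\varphi(|X_i-X_j|/r)$ and
$$\mathcal B(g,g')=\sigma^{-1}\langle Lg,g'\rangle=\frac1{2ar^{d+2}}\iint w\,(g(x)-g(y))(g'(x)-g'(y))\,d\mu\, d\mu.$$
The bound $Du\le\delta$ gives $|u_i-u_j|\le\delta r$ for agents in touching cells, and $|u_i-u_j|\le\delta(r+|x_i-x_j|)$ in general. For $\delta\le\varepsilon/2$ it follows that $w=0$ when $|z|>2$, and $w\ge\varepsilon$ when $|x-y|\le r_0$. Hence A3 and Lemma 4.1 give
$$c\kappa\le d_i\le\min\{1-\varepsilon,C\kappa\},\qquad\|Lg\|^2\le2(1-\varepsilon)\langle Lg,g\rangle,\qquad\int(\Pi g)^2\le Cr^2\mathcal B(g,g).\tag{10}$$
Also $D\chi\le C\delta\le\frac14$ everywhere, and with $F=F_Z$,
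$$|w(x,y)-\varphi^F(z)|\le S^F_{D\chi(x)}(z).\tag{11}$$
The same inequality holds with $F=I$ and $\chi=u$.

Write $A_Z=A(F_Z)$. An affine function $\ell$ of $x$ is *admissible* for $Z=Z_\rho(x,\tau_0)$ if $A_Z\nabla\ell\cdot\mathbf n=0$ on every face of $\Omega$ that meets $B_\rho$. Constants are admissible. A *test function* for $Z$ is a smooth $\psi$ on $\Omega$, supported in $B_{\rho/3}$, with
$$\partial_{\mathbf n}\psi=0\text{ on }\partial\Omega,\qquad|\nabla\psi|\le\rho^{-d},\qquad|\nabla^2\psi|\le\rho^{-d-1}.$$
In the next three lemmas $\gamma,\omega,\omega_1$ are evaluated at $\rho$.

**Lemma 5.1** *Let $\psi$ be a test function and $\ell$ be admissible for $Z$. At every time of $Z$ and for every $g$,*

(i) $|\mathcal B(g,\psi)+\int\bar g\Delta\psi|\le C(\delta+\gamma)\|Dg\|_{B_{\rho/2}}$;

(ii) $|\mathcal B(g,\psi)+\int\bar g\Delta\psi|\le C\delta\rho^{-1}\operatorname{osc}_{B_\rho}g+C(\delta\omega_1+\gamma)\|Dg\|_{B_{\rho/2}}$;

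(iii) $|\mathcal B(\ell,\psi)|\le C\omega|\nabla\ell|$.

**Lemma 5.2** *Let $\tau_0\ge\rho^2$, let $\ell$ be admissible for $Z$, and put $W=V-\ell$. Then*
$$\|DW\|_{Z_{\rho/2}}\le C\big(\rho^{-1}\|W^*\|_Z+\omega_1|\nabla\ell|\big).$$

When Lemma 5.2 is inserted into Lemma 5.1(ii), the slope $|\nabla\ell|$ is multiplied only by $\omega_1^2\le C\omega$. This is why the error in the next lemma is summable over the scales.

**Lemma 5.3** *In the setting of Lemma 5.2, let $\eta\le1/32$ and $\eta\rho\ge\rho_0$. Put $J=\max_Z|W|$; if $\ell$ is constant, $J=\|W^*\|_Z$ is also allowed. Let*
$$R=(\delta+\gamma)J+\rho\,\omega|\nabla\ell|.$$
*There is a function $H$ on the convex hull of $Z_{\rho/8}$, with $\partial_{\mathbf n}H=0$ on $\partial\Omega$, such that*
$$\rho|\nabla H|+\rho^2(|\nabla^2H|+|\partial_\tau H|)\le CJ+C_\eta R,\tag{12}$$
*and, for $(x_i,\tau)\in Z_{\rho/8}$,*
$$|W_i(\tau)-H(x_i,\tau)|\le\frac C{(\eta\rho)^d}\int_{B_{\eta\rho}(x_i)}|W_i(\tau)-\overline W(\tau)|+C_\eta\gamma\|W^*(\tau)\|_{B_\rho}+C_\eta R.\tag{13}$$

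**Lemma 5.4** *If $\delta$ is small enough, then for $\rho_0\le s\le\rho\le\min\{1,\sqrt{\tau}\}$,*
$$\operatorname*{osc}_{Z_s(x,\tau)}V\le C(s/\rho)^{3/4}\operatorname*{osc}_{Z_\rho(x,\tau)}V.$$
*Moreover, $\max_i|V_i(\tau)|\le2ve^{-c_1\tau}$ for a constant $c_1>0$.*

We now upgrade this Hölder estimate to a Lipschitz estimate. Put
$$q(\tau)=\min\{1,\tau+\sigma\}^{-3/4}e^{-c_1\tau}.$$

**Proposition 5.5** *If $\delta$ is small enough, then $DV(\tau)\le Cvq(\tau)$, and every cylinder $Z=Z_\rho(x,\tau)$ has an admissible $\ell$ with*
$$|\nabla\ell|\le Cvq(\tau),\qquad\max_Z|V-\ell|\le Cvq(\tau)\,\rho\,\omega(\rho).$$

*Proof* For $Z=Z_\rho(x,\tau)$ let
$$E(Z)=\frac1{\rho q(\tau)}\min_{\ell\text{ admissible}}\max_Z|V-\ell|,$$
and let $E(\rho)$ be its supremum over $x$ and $\tau\le T$. Put
$$M(\rho)=v+\sup_{\rho\le s\le1}\ \sup_{x,\,\tau\le T}\frac{\operatorname{osc}_{Z_s(x,\tau)}V}{s\,q(\tau)}.$$
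Then $E\le M<\infty$, the function $M$ is non-increasing, and $M(\rho/2)\le2M(\rho)$.

*Step 1: $M$ varies slowly.* If $\rho\ge c'\min\{1,\sqrt\tau\}$, the decay bound of Lemma 5.4 gives
$$\operatorname*{osc}_{Z_\rho(x,\tau)}V\le C_{c'}v\rho^{3/2}q(\tau).\tag{14}$$
In particular $M(1)\le Cv$. We also have
$$M(s)\le C(\rho/s)^{1/4}M(\rho)\qquad(s\le\rho).$$
Indeed, for a radius $s'\in[s,\rho]$ use (14) if $s'\ge\sqrt\tau$. Otherwise use Lemma 5.4 between $s'$ and $\min\{\rho,\sqrt\tau\}$, followed by (14) if the minimum is $\sqrt\tau$. Consequently $m=\omega M$ satisfies
$$(s/\rho)^{1/2}m(\rho)\le m(s)\le C(\rho/s)^{3/4}m(\rho)\qquad(s\le\rho).\tag{15}$$

*Step 2: $E\le Cm$.* Let $S=\sup_\rho E(\rho)/m(\rho)$, which is finite. Take $\theta\le1/8$, a dyadic $\eta\le1/32$ and a large $K$, all to be fixed below. Write an arbitrary cylinder as $Z'=Z_{\theta\rho}(x,\tau)$.

If $\rho\le Kr$, then $\omega(\theta\rho)\ge K^{-1/2}$, so $E(Z')\le K^{1/2}m(\theta\rho)$. If $\rho\ge\frac12\min\{1,\sqrt\tau\}$, then (14) gives $E(Z')\le C_\theta m(\theta\rho)$.

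In the remaining case put $Z=Z_\rho(x,\tau)$. The values of $q$ on $Z$ are comparable, so we measure $V$ in units of $q(\tau)$. Let $\ell$ be optimal for $Z$ and let $W=V-\ell$. Then $J=\max_Z|W|\le\rho E(\rho)$, and $|\nabla\ell|\le CM(\rho)$ by (7). Take $H$ from Lemma 5.3.

For $(x_i,\tau')\in Z'$, use (7) to compare the optimal slopes along
$$Z\supset Z_{\rho/2}(x_i,\tau')\supset\dots\supset Z_{\eta\rho}(x_i,\tau').$$
Together with (15), this gives
$$\operatorname*{osc}_{B_{\eta\rho}(x_i)}W(\tau')\le C\eta\rho\sum_{\eta\le2^{-k}\le1}E(2^{-k}\rho)\le C\eta^{1/4}\rho\,Sm(\rho).$$
Thus (13) yields $|W-H|\le C\eta^{1/4}\rho Sm(\rho)+C_\eta R$ on $Z'$.

Write $J'=CJ+C_\eta R$. By (12), $H$ differs on $Z'$ from its first-order spatial Taylor polynomial at $(x,\tau)$ by at most $C\theta^2J'$. It remains to make the slope $p'=\nabla\ell+\nabla H(x,\tau)$ admissible for $Z'$.

For a face meeting $B_{\theta\rho}$ we have $A_Z\nabla\ell\cdot\mathbf n=0$ and $|\nabla H(x,\tau)\cdot\mathbf n|\le C\theta J'/\rho$. Also $|F_Z-F_{Z'}|\le C_\theta\omega(\rho)$, by (7) and (9). Hence
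$$|A_{Z'}p'\cdot\mathbf n|\le C_\theta m(\rho)+C(\theta+\delta)J'/\rho.$$
A change of $p'$ of this size makes it admissible. Collecting the errors, dividing by $\theta\rho$, and using (15), we obtain
$$\frac{E(Z')}{m(\theta\rho)}\le\Big[C\theta^{1/2}+C\theta^{-3/2}\eta^{1/4}+C_{\theta,\eta}(\delta+N^{-1/2}+K^{-1/2})\Big]S+C_{\theta,\eta}.$$
Choose $\theta$, then $\eta$, and then $\delta$ and $K$, so that $\eta Kr\ge\rho_0$ and the bracket is at most $\frac12$ for large $n$. The three cases give $S\le S/2+C$.

*Step 3: summation over the scales.* Admissible slopes vanish when $\rho=1$. Comparing optimal slopes on concentric dyadic cylinders therefore gives
$$M(2^{-k})\le v+C\sum_{j\le k}E(2^{-j})\le Cv+C\sum_{j<k}\omega(2^{-j})M(2^{-j}).$$
Here Step 2 was used, and the term $j=k$ was bounded by the preceding one through (15). The discrete Gronwall inequality and (8) give $M\le Cv$. Hence $E\le Cv\omega$. The slope bound follows from (7), and the bound on $DV$ follows from $M(\rho_0)\le Cv$. ∎

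### 5.2 Proof of Theorem 3.1

Fix $\delta$ as above. The hypothesis $\mathcal H(0)$ holds with $F_Z=I$. Assume $\mathcal H(T)$ and put $\tau_0=T+\sigma$, so that $u(\tau_0)=\sum_{\tau\le T}V(\tau)$.

The function $q$ is decreasing. Its sum over all times is at most $C/\sigma$, and its sum over an interval of length $4\rho^2$ is at most $C\rho^{1/2}/\sigma$. Proposition 5.5 therefore gives
$$Du(\tau_0)\le Cv/\sigma.\tag{16}$$
It also shows that such an interval contributes at most $Cv\rho^{1/2}/\sigma$ to $Du$.

Let $Z=Z_\rho(x,\tau_0)$. We claim that $F_Z$ can be chosen so that, at all times of $Z$,
$$|F_Z-I|\le\frac{Cv}\sigma,\qquad\operatorname*{osc}_{B_\rho}\chi\le\frac{Cv}\sigma\rho\,\omega(\rho),\qquad\|D\chi\|_{B_\rho}\le\frac{Cv}\sigma\omega_1(\rho).\tag{17}$$
For $\rho>\frac12$ take $F_Z=I$ and use (16), which also holds at earlier times.

For $\rho\le\frac12$, split the times up to $T$, going backwards, into consecutive blocks $I_k$ and a remainder contained in $[0,4\rho^2)$. Each $I_k$ is the time set of a cylinder $Z_\rho(x,\tau_k)$ with $\tau_k\ge4\rho^2$. For each velocity component, take the function $\ell_k$ that Proposition 5.5 gives for $Z_{2\rho}(x,\tau_k)$. By Lemma 5.2,
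$$\|D(V-\ell_k)\|_{Z_\rho(x,\tau_k)}\le Cvq(\tau_k)\,\omega_1(\rho).$$
Let the corresponding row of $F_Z-I$ be $\sum_k(\#I_k)\nabla\ell_k$. Since $\sum_k(\#I_k)q(\tau_k)\le C/\sigma$, summing over the blocks proves (17) at time $\tau_0$. The remainder is covered by the term $\rho^{1/2}$ in $\omega$. The same term covers the passage from $\tau_0$ to any other time of $Z$.

If $c$ in (3) is small enough, then $Cv/\sigma\le\delta\lambda$, and (16) and (17) give $\mathcal H(T+\sigma)$. So $\mathcal H(T)$ holds for all $T$. The three estimates of the theorem now follow from Lemma 5.4, (10) and (16). ∎

### 5.3 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4* We return to integer time and put $v=K\kappa r^2$. For large $n$ we have $v\le\min\{\varepsilon/2,\kappa,r/2\}$. Only the first coordinates move. Let $y(t)$ be the vector of centered first coordinates and $V(t)$ the vector of their velocities. W.h.p. $\|y(0)\|\ge\frac14$, because $\|y(0)\|^2\to\frac1{12}$ in probability.

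Put $s=t+1/v$ and $Y=y-sV$, and mark the next step by a superscript $+$. Then $Y(0)=0$ and $Y^+=Y+(s+1)LV$. If $d_{\max}\le1-\varepsilon$, then $\|LV\|^2\le2(1-\varepsilon)\langle V,LV\rangle$. Since $s\ge2/\varepsilon$, this gives
$$\|Y^+\|^2-\|Y\|^2\le2(s+1)\langle y,LV\rangle-\varepsilon(s+1)^2\langle V,LV\rangle.\tag{18}$$

It suffices to prove that, with $C_1$ independent of $K$,
$$\|Y\|^2\le C_1\kappa r^2s\quad\text{for all }t.\tag{19}$$
Indeed,
$$\frac{y^+}{s+1}-\frac ys=-\frac Y{s(s+1)},\qquad V=\frac ys-\frac Ys.$$
So (19) implies $\|V(t)-V(0)\|\le4\sqrt{C_1\kappa r^2v}=4v\sqrt{C_1/K}$. For large $K$ we get $\|V(t)\|\ge v/8$ for all $t$. Since $V$ has mean zero, the trajectory does not flock.

(i) Suppose that $d_{\max}\le\min\{1-\varepsilon,\Gamma\kappa\}$ at all times. By Cauchy–Schwarz, the right side of (18) is at most $\varepsilon^{-1}\langle y,Ly\rangle\le\varepsilon^{-1}\Gamma\kappa r^2$. This gives (19).

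(ii) By the cell counts, each agent has at most $CN/r$ others whose last $d-1$ coordinates are within $r$ of its own. These coordinates never change, so $d_{\max}(t)\le C\kappa/r\le\frac12$ and $|V_i(t)|\le v$. Define
$$\Phi(x)=\int_{|x|}^\infty pf_n(p)\,dp,\qquad\Psi=\frac1{2n}\sum_{i\ne j}\Phi(X_i-X_j)\ge0.$$
Then $\Psi(0)\le C\kappa r^2$. By (2), $\nabla\Phi(x)=-f_n(|x|)x$ has Lipschitz constant at most $Cf_n(0)$.

Only pairs with transverse distance at most $r$ and $|y_i-y_j|\le2r$ contribute to $\Psi^+-\Psi$. For them $|V_i-V_j|\le(2r+|Y_i|+|Y_j|)/s$. Taylor's formula therefore gives
$$\Psi^+-\Psi\le-\langle y,LV\rangle+C\frac\kappa r\cdot\frac{r^2+\|Y\|^2}{s^2}.$$
Let $G=\|Y\|^2+2s\Psi+r^2$. If $\kappa/r$ is small enough, the last inequality and (18) yield
$$G^+-G\le2\Psi+\frac{r^2+\|Y\|^2}s=\frac Gs.$$
Thus $G/s$ is non-increasing. Its initial value is $2\Psi(0)+vr^2\le C\kappa r^2$, which proves (19). ∎

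*Proof of Corollary 3.5* In case (i), A3 follows from the cell counts, and Theorems 3.1 and 3.4(ii) apply.

In case (ii), the Euler scheme with step $\eta$ is system (1) with weight $\eta f_n$ and velocities $\eta V$. The random events used above and the required size of $n$ do not depend on $\eta$. Fix $n$ and a configuration in these events. For all small $\eta$ we have $\eta\kappa\le cr$. The proofs above then give
$$|V_i-V_0|\le Cve^{-c\kappa r^2\eta k}$$
at step $k$ under (3), and $\|V\|\ge K\kappa r^2/8$ at every step under (4). Since $f_n$ is Lipschitz, the scheme converges on bounded time intervals as $\eta\to0$. Both inequalities pass to the limit. ∎

## 6 Concluding Remarks

Estimating velocity differences between neighbors allows the group to deform by an amount of order one. Under A1–A3, this raises the sufficient velocity bound to order $\kappa r^2$ for regular weights, and for all non-increasing weights when $nr^d\ge\log^2n$.

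Two gaps remain. For system (1) with $\kappa$ much larger than $r$, we have not excluded flocking of the expanding solution after its degrees have grown, so the upper bound there is conditional. For weights such as the indicator function, a factor of at most $\sqrt{\log n}$ is lost when $nr^d$ is smaller than $\log^2n$.

## Appendix

### Proof of Lemma 4.1

The cell counts follow from the Chernoff bound when $K_1$ is large.

Cut each cell into the same bounded number of congruent cubes, called *tiles*, of diameter at most $\varepsilon r/8$. Two tiles are *linked* if their distance is at most $r_1=R_c+\varepsilon r/4$. Agents in linked tiles are within distance $r_0$.

Choose $\iota\in(0,1)$ with $1-\iota+\iota\log\iota\ge(1+\varepsilon/4)^{-1}$. A tile is *poor* if it holds at most $\iota$ times its expected number of agents, and *rich* otherwise. By the Chernoff bound, given tiles of total volume $m$ are all poor with probability at most
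$$\exp\big(-nm/(1+\varepsilon/4)\big).\tag{20}$$

For each cell $Q$ fix a tile in $Q$. Its $l$-th *shell* consists of the tiles of $\Omega$ at lattice $\ell^\infty$-distance $l$. For bounded $l$ and large $n$, shells are connected through links, because $d\ge2$.

By (20) there is a constant $k_0$ such that, for any fixed $l$, w.h.p. no lattice cube of radius $l$ contains $k_0$ poor tiles. Hence w.h.p. every $Q^{++}$ is enclosed by a shell of bounded radius consisting of rich tiles.

We claim that w.h.p. every tile inside such a shell is joined to it by a chain of linked tiles inside it, all rich except possibly the first. Suppose this fails for some tile. Let $S$ be the union of that tile and the rich tiles reachable from it. Then $S$ is farther than $r_1$ from the shell.

Let $j$ be the number of coordinate directions in which $Q$ is within $C'r$ of $\partial\Omega$, where $C'$ is a large constant. Let $P$ be the part of the ball of radius $r_1$ about the origin that points inward in these $j$ directions. Then $S+P\subset\Omega$, and $(S+P)\setminus S$ is covered by poor tiles inside the shell. By the Brunn–Minkowski inequality its volume is at least $|P|=2^{-j}\pi_dr_1^d$.

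There are boundedly many sets of tiles near $Q$, and $r_1\ge(1+\varepsilon/4)R_c$. So by (20) this event has probability at most
$$Cn^{-(1+\varepsilon/4)2^{d-1-j}/d}.$$
At most $Cn^{(d-j)/d}$ cells have a given $j$, and $2^{d-1-j}\ge d-j$. A union bound proves the claim.

Let $g_T$ denote the mean over the agents in a tile $T$. If $T,T'$ are linked and $T'$ is rich, Jensen's inequality gives
$$\sum_{x_i\in T}(g_i-g_{T'})^2\le\frac CN\sum_{x_i\in T,\,x_j\in T'}(g_i-g_j)^2.$$
If $T$ is also rich, the same bound holds for $N(g_T-g_{T'})^2$. Follow the chains, which have bounded length, to one fixed tile $T_0$ of the shell. This bounds $\sum_{x_i\in Q^{++}}(g_i-g_{T_0})^2$ by $C/N$ times the sum of $(g_i-g_j)^2$ over the pairs within $Cr$ of $Q$ with $|x_i-x_j|\le r_0$. By the cell counts, replacing $g_{T_0}$ by $\bar g(Q)$ costs a constant factor. Summing over $Q$ proves the lemma. ∎

### Proof of Lemma 4.2

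We use three standard results.

* For a pointwise measurable VC class and $k$ independent identically distributed points, the largest deviation of the counts from their means has second moment $O(k)$ [16, Theorems 2.6.4 and 2.14.1]. The class $\mathcal S$ is such a class.
* Let $Y$ be the supremum of $\sum_i(g(x_i)-\mathbb Eg)$ over a pointwise measurable class with $|g|\le1$ and $\mathbb Eg^2\le s^2$. Then $Y\le C(\mathbb EY+\sqrt{ns^2t}+t)$ with probability at least $1-e^{-t}$ [17].
* For a martingale starting at zero with increments bounded by $b$, the probability that its predictable variance is at most $s^2$ and its absolute value exceeds $C(s\sqrt t+bt)$ is at most $2e^{-t}$ [18].

There are at most $n^2$ boxes. Let $m$ be the number of cells in $B$.

(i) Conditioning on the number of agents in $Q$, the first result gives $\mathbb E\xi(Q)^2\le C/N$. The variable $N(\sum_{Q\subset B}\xi(Q)^2)^{1/2}$ is the supremum in the second result for the functions
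$$g=\sum_{Q\subset B}a_Q\mathbf 1_{S_Q\cap Q},\qquad\sum a_Q^2\le1,\quad S_Q\in\mathcal S.$$
Here $s^2=h^d$. Taking $t=3\log n\le CN$ gives $\sum_{Q\subset B}\xi(Q)^2\le C(m/N+1)$ for all boxes, which is (i).

For the other parts, let $k(x,y)\in[0,1]$ be deterministic and vanish for $|z|>2$, and put $I_k=r^{-d}\iint k\,dx\,dy$. On the event that the cell counts hold, and outside an event of probability $4e^{-t}$,
$$\Big|\frac{r^{-d}}{n(n-1)}\sum_{i\ne j}k(x_i,x_j)-I_k\Big|\le C\big(\sqrt{I_kt/n}+t/n\big).\tag{21}$$
To prove this, symmetrize $k$ and expose the points in order. Let $Y_j=\sum_{i<j}k(x_i,x_j)$, replaced by zero once a cell holds more than $2nh^d$ of the earlier points. Then $0\le Y_j\le CN$.

When the cell counts hold, the conditional means of the $Y_j$ sum to
$$\Sigma=\sum_i(n-i)\int k(x_i,y)\,dy,$$
and their conditional variances sum to at most $CN\Sigma$. The variable $\Sigma$ is a sum of independent terms in $[0,CN]$, with mean $\binom n2r^dI_k$. Apply the third result first to $\Sigma-\mathbb E\Sigma$ and then to the compensated sum of the $Y_j$. This gives (21).

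(ii) Apply (21) with $t=C\log n$ to $k=\frac14\mathbf 1_B(x)\varphi^F(z)(e\cdot z)^2$. Here $e$ ranges over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$, and $F$ ranges over a grid of mesh $1/n$ in $|F-I|\le\frac13$.

The fluctuation is at most $C(rs)^{d/2}\le Crs^{d-1}$. The boundary of $\Omega$ changes $I_k$ by at most $Crs^{d-1}$. For any other $F$ there are grid matrices $F_\pm$ within $C/n$ of $F$ with $|F_-z|\le|Fz|\le|F_+z|$ for all $z$. Monotonicity of $\varphi$ extends the bound to $F$, and polarization gives (ii).

(iii) Replacing $F$ by a nearest grid matrix is compensated by increasing $\varsigma$ by $1/N$. Let $\varsigma_0$ be the mean of $\varsigma+1/N$ on $B$, rounded up to a multiple of $1/N$. On each cell, round $\varsigma+1/N$ up to a multiple $k_Q\varsigma_0$.

Then $\sum_Qk_Q\le2m$, so there are at most $CN8^m$ rounded functions. Apply (21) to all of them with $t=3m+C\log n$. In each case $I_k\le C|B|\varsigma_0$ and $t/n\le C(|B|/N+r^d)$. The diagonal $i=j$ contributes at most $2|B|/N$. This proves (iii). ∎

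### Proof of Lemma 4.3

We make three replacements, each within the stated error.

First replace $g$ by $\bar g$. Put $g'=g-\bar g$, so that $|g'|\le rDg$. Since $k$ is odd, the change equals
$$r^{-d-1}\iint k(z)(\phi(x)+\phi(y))g'(x)\,d\mu\, d\mu.$$
By (5), $|r^{-d}\int k\,d\mu(y)|\le C\beta(x)$, because $\int_\Omega k\,dy=0$ outside the boundary cells. Replacing $\phi(y)$ by $\phi(x)$ accounts for the other part of the error.

Next replace $\mu\otimes\mu$ by Lebesgue measure. On a pair of touching cells, $\bar g(x)-\bar g(y)$ is a constant of size at most $rDg$. Freeze $\phi$ on the pair and apply (5) in each variable.

The resulting integral is
$$\int k(z)\,z\cdot\Big(\int\phi_z\,d(\nabla\bar g)\Big)dz,\qquad\phi_z(y)=\int_0^1\phi(y+srz)\,\mathbf 1\{y+srz,\ y-(1-s)rz\in\Omega\}\,ds.$$
Here $\nabla\bar g$ is the distributional gradient in the interior of $\Omega$. It has mass at most $h^{d-1}rDg$ on each interface between cells.

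Finally replace $\phi_z$ by $\phi$. Their difference is at most $2r\|\nabla\phi\|_\infty$ at distance more than $2r$ from $\partial\Omega$. Closer to the boundary it is at most $2\|\phi\|_\infty$, and there $\beta\ge1$. Integration by parts in $\int\phi\,d(\nabla\bar g)$ completes the proof. ∎

### Proof of Lemma 5.1

In $\mathcal B(g,\psi)$, replace $\psi(x)-\psi(y)$ by $rz\cdot\nabla\psi(x)$. This costs $C(r/\rho)\|Dg\|_{B_{\rho/2}}$.

(i), (ii) By (6) and (11), replacing $w$ by $\varphi^F$ costs $C\|D\chi+\beta\|_{B_\rho}\|Dg\|_{B_{\rho/2}}$. Apply Lemma 4.3 with the kernels $\varphi^F(z)z_k$ and $\phi=\partial_k\psi$. Up to $C\gamma\|Dg\|_{B_{\rho/2}}$, what remains is
$$\int_{\partial\Omega}\bar g\,A(F)\nabla\psi\cdot\mathbf n-\int_\Omega\bar g\,\operatorname{div}(A(F)\nabla\psi).$$
For $F=I$ and $\chi=u$ this equals $-\int\bar g\Delta\psi$, which proves (i). The expression is unchanged when a constant is added to $g$. So for $F=F_Z$ it differs from $-\int\bar g\Delta\psi$ by at most $C\delta\rho^{-1}\operatorname{osc}_{B_\rho}g$. With (9), this proves (ii).

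(iii) Put $p=\nabla\ell$ and $F=F_Z$. We must estimate
$$\frac1{2ar^d}\iint w\,(p\cdot z)(z\cdot\nabla\psi(x))\,d\mu\, d\mu.$$
First put $\varphi^F$ in place of $w$. Cut $B_{\rho/2}$ into $O((\rho/s)^d)$ boxes with sides at most $s=\sqrt{h\rho}$, freeze $\nabla\psi$ on each, and use Lemma 4.2(ii). The result is
$$\int_\Omega A_Zp\cdot\nabla\psi+O\big(|p|(r/\rho)^{1/2}\big).$$
The integral vanishes because $\ell$ is admissible.

It remains to treat $w-\varphi^F$. If the weights are not regular, (11) and Lemma 4.2(iii) bound its contribution by
$$C|p|\big(\lambda\omega_1+1/N+(r/\rho)^d\big)\le C\omega|p|,$$
by the definition of $\lambda$.

Suppose the weights are regular. Let $\phi_s(y)=(1-|y|/s)_+$, with $\nabla\phi_s(y)=-\mathbf 1_{0<|y|<s}\,y/(s|y|)$. For $|y'|\le\varsigma$,
$$|y|^2\,\big|\phi_s(y+y')-\phi_s(y)-\nabla\phi_s(y)\cdot y'\big|\le C\varsigma^2+C\varsigma\,\mathbf 1\{||y|-s|\le\varsigma\}.\tag{22}$$
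If $|y|\le2\varsigma$, this follows from $0\le\phi_s\le1$ and $|y||\nabla\phi_s|\le1$. If $|y|>s+\varsigma$, the left side vanishes. Otherwise $2\varsigma<|y|<2s$. Then use the Hessian bound $C/(s|y|)$ when $|y|<s-\varsigma$, and the Lipschitz bound $1/s$ in the remaining case.

Apply (22) at $Fz$, with increment $(\chi(x)-\chi(y))/r$ and $\varsigma=D\chi(x)$, and integrate against $\nu_n$. By (5), the remainder contributes at most
$$C|p|\,\|D\chi\|_{B_\rho}\|D\chi+\beta\|_{B_\rho}\le C|p|\omega_1^2.$$
The linear term involves the odd tame kernels $z_kz_l\int(\partial_m\phi_s)(Fz)\,\nu_n(ds)$. Lemma 4.3, with $\phi=\partial_k\psi$ and $g$ the $m$-th component of $\chi$, bounds it by
$$C|p|\big(\rho^{-1}\operatorname*{osc}_{B_\rho}\chi+\gamma\|D\chi\|_{B_\rho}\big)\le C|p|(\omega+\omega_1^2).$$
Now (8) gives (iii). ∎

### Proof of Lemma 5.2

Let $x_0$ be the center of $Z$ and $p=\nabla\ell$. Choose a cutoff $\zeta\in[0,1]$ with $|\nabla\zeta|\le C/\rho$ and $|\partial_\tau\zeta|\le C/\rho^2$. Let it equal one when $|x-x_0|_\infty\le2\rho/3$ and $\tau\ge\tau_0-\rho^2/4$, and vanish when $|x-x_0|_\infty\ge5\rho/6$ or $\tau\le\tau_0-\rho^2/2$.

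Mark the next time by $+$. Then $g=\zeta W$ satisfies $g^+=g-Lg+G$, where
$$G=[L(\zeta W)-\zeta LW]+(\zeta^+-\zeta)W^+-\zeta L\ell.$$
Summing over the times of $Z$, put
$$\mathcal D=\sigma\sum_\tau\int(Dg)^2,\qquad\mathcal Y=\sigma\sum_\tau\int_{B_\rho}\big[\rho^{-2}(W^*)^2+|p|^2(\beta+D\chi)^2\big].$$
By (8) and (9), it suffices to prove $\mathcal D\le C\mathcal Y$. Below, sums involving $G$ or $L$ omit the last time $\tau_0$.

The bracket in $G$ equals $f_n(0)\sum_jw_{ij}(\zeta_i-\zeta_j)W_j$. By (5), (6) and (11), $|L\ell|\le C\kappa r|p|(\beta+D\chi)$. Therefore
$$\sigma\sum\int(G^*)^2\le C\kappa^2r^2\mathcal Y,\qquad\sum\|G\|^2\le C\mathcal Y.\tag{23}$$
The inner product of the bracket with $g$ is
$$\frac{f_n(0)}{2n}\sum_{i,j}w_{ij}(\zeta_i-\zeta_j)^2W_iW_j.$$
So the first two terms of $G$ contribute at most $C\mathcal Y$ to $\sum\langle G,g\rangle$.

For the third term use (6), (11) and Lemma 4.3 with $\phi=1$. The boundary integral vanishes by admissibility, and
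$$|\langle\zeta L\ell,g\rangle|=\sigma|\mathcal B(\ell,\zeta g)|\le C\sigma|p|\int(\beta+D\chi)(Dg+\rho^{-1}g^*).$$
By (10),
$$\|g^+\|^2\le\|g\|^2-\varepsilon\langle Lg,g\rangle+2\langle G,g\rangle+C\|G\|^2.$$
Since $g$ starts from zero, summation gives
$$\sum\langle Lg,g\rangle\le C\big(\mathcal Y+\sqrt{\mathcal Y\mathcal D}\big).\tag{24}$$

Fix a cell $Q$ and let $b=\max_{Q^+}|g-\bar g(Q)|$, so that $rDg\le2b$ on $Q$. For $x_i\in Q^+$,
$$g_i^+-\bar g(Q)=(1-d_i)(g_i-\bar g(Q))+f_n(0)\sum_{j\ne i}w_{ij}(g_j-\bar g(Q))+G_i.$$
The middle term is at most $C\kappa\Pi g$ in absolute value. The mean $\bar g(Q)$ changes in one step by at most $C\kappa\Pi g+G^*$. Hence
$$b^+\le(1-c\kappa)b+C\kappa\,\Pi g+C\max_{Q^+}|G|.$$
Apply Young's convolution inequality in time and sum over the cells. With (10) and (23), this gives $\mathcal D\le C\sum\langle Lg,g\rangle+C\mathcal Y$. Together with (24), it yields $\mathcal D\le C\mathcal Y$. ∎

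### Proof of Lemma 5.3

Let $\varrho\ge0$ be a smooth radial function of integral one, supported in the unit ball. Put
$$\psi_x(y)=(\eta\rho)^{-d}\sum_\pi\varrho\Big(\frac{x-\pi y}{\eta\rho}\Big),\qquad U(x,\tau)=\int\psi_xW(\tau)\,d\mu,$$
where $\pi$ runs over the group generated by the reflections in the faces of $\Omega$. Interpolate $U$ linearly in time.

The function $U$ is invariant under this group. Also $\int_\Omega\psi_x\,dy=1$ and $\Delta_x\psi_x=\Delta_y\psi_x$. For $x\in B_{\rho/4}$, both $\rho\psi_x/C_\eta$ and $\rho^3\Delta\psi_x/C_\eta$ are test functions. Freezing $\psi_x$ and $\Delta\psi_x$ on each cell gives, at grid times,
$$\Big|U-\int\overline W\psi_x\,dy\Big|+\rho^2\Big|\Delta U-\int\overline W\Delta\psi_x\,dy\Big|\le C_\eta\gamma\|W^*\|_{B_\rho}.\tag{25}$$

During the step starting at $\tau$,
$$\partial_\tau U=-\mathcal B(W,\psi_x)-\mathcal B(\ell,\psi_x).$$
In the same step $\Delta U$ changes by at most $\sigma|\mathcal B(V,\Delta\psi_x)|\le C_\eta r^2\rho^{-3}\|DV\|_{B_{\rho/2}}$.

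Let $G=\partial_\tau U-\Delta U$, and let $\tau_1\le\tau_0-\rho^2/5$ be the first time of $Z_{\rho/2}$. Use Lemma 5.1(i) if $\ell$ is constant, and Lemma 5.1(ii) and (iii) otherwise. With (25), Lemma 5.2 and $\omega_1^2\le C\omega$, we obtain
$$\int_{\tau_1}^{\tau_0}\sup_{B_{\rho/4}}|G|\,d\tau\le C_\eta R.$$
Let $\mathcal O$ be the union of the images of $B_{\rho/4}$ under the group, and define
$$H(\tau)=U(\tau)-\int_{\tau_1}^\tau e^{(\tau-\tau')\Delta}\big(\mathbf 1_{\mathcal O}G(\tau')\big)\,d\tau'.$$
Then $H$ is reflection invariant and $|H-U|\le C_\eta R$. It solves the heat equation for $|x-x_0|_\infty<\rho/4$ and $\tau_1<\tau\le\tau_0$, where $x_0$ is the center of $Z$. The mean of $|U|$ over this set is at most $CJ$.

Interior estimates for the heat equation give (12), and the symmetry gives $\partial_{\mathbf n}H=0$. Finally, (13) follows from (25) and $\int_\Omega\psi_x\,dy=1$. ∎

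### Proof of Lemma 5.4

Let $J(Z)=\min_{b\in\mathbb R}\|(V-b)^*\|_Z$. Apply Lemma 5.3 with the optimal constant and $J=J(Z_\rho)$.

To bound the first term of (13), join cells by lattice paths that change the coordinates in a fixed order. The paths contain at most $C\eta\rho/h$ cells. By Minkowski's inequality and Lemma 5.2, the cellwise maximum of that term has root mean square at most
$$C\eta\rho\|DW\|_{Z_{\rho/2}}\le C\eta J$$
on $Z_{\rho/8}$. Comparing $W$ with the constant $H(x,\tau)$, we get for $\theta\le1/8$
$$J(Z_{\theta\rho})\le\big[C\theta+C_\theta\eta+C_{\theta,\eta}(\delta+\gamma(\rho))\big]J(Z_\rho).$$
Choose $\theta$, then $\eta$, and then $\delta$ and $K$, so that the bracket is at most $\theta^{3/4}$ for $\rho\ge Kr$. Radii between $\rho_0$ and $Kr$ are comparable, so iteration gives
$$J(Z_s)\le C(s/\rho)^{3/4}J(Z_\rho)\qquad(\rho_0\le s\le\rho).\tag{26}$$

The cylinder $Z_{\rho_0}(x_i,\tau')$ has boundedly many cells and at most $C/\kappa$ times. In one step $V_i$ changes by at most $C\kappa\max_{B_{\rho_0}(x_i)}|V-b|$, for any constant $b$. Hence
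$$|V_i(\tau')-b|\le C\|(V-b)^*\|_{Z_{\rho_0}(x_i,\tau')}.$$
By (26), the optimal constants of successive dyadic cylinders about $(x_i,\tau')$ have geometrically summable differences. So the same inequality holds with any radius $s\in[\rho_0,\min\{1,\sqrt{\tau'}\}]$ in place of $\rho_0$.

It follows that $\operatorname{osc}_{Z_s}V\le CJ(Z_{3s})$ when $3s\le\rho$, and (26) proves the first assertion. For $3s>\rho$ that assertion is immediate.

By (10) and the Poincaré inequality on the lattice of cells, $\|V\|^2\le C\mathcal B(V,V)$. Hence one step multiplies $\|V\|^2$ by at most $1-c\sigma$. The quantity $S(\tau)=\max_i|V_i(\tau)|$ is non-increasing, because $I-L$ is stochastic. For $\tau'\ge\tau+k$ with $k\ge1$, the first assertion with $\rho=1$ therefore gives
$$S(\tau')\le C\big(s^{3/4}+s^{-d/2}e^{-ck}\big)S(\tau).$$
Choose a small constant $s$ and then a large constant $k$, so that $S(\tau')\le S(\tau)/2$. The exponential decay follows. ∎
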